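# MOMENT RESTRICTIONS ON PROPER PRIORS THAT YIELD MINIMAX ESTIMATORS OF A NORMAL MEAN VECTOR WHEN THE VARIANCE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_p(\theta,\sigma^2I)$, $p\ge3$, and $s\sim\sigma^2\chi^2_m$ be independent, with loss $\|\delta-\theta\|^2/\sigma^2$, and let $\alpha,\beta\ge0$. We show that some spherically symmetric minimax estimator is Bayes for a proper prior with $E(1+\|\theta\|)^\alpha\sigma^{-\beta}<\infty$ if and only if $(m+2)\alpha+2(p-2)\beta<m(p-4)-2p$. The same is true when symmetry is replaced by the requirement that the unbiased estimate of risk never exceed $p$. With no restriction on the estimator, and $m\ge2$, the prior must have $E\sigma^{-(m+2)/2}=\infty$. Thus no proper prior under which $\sigma^2$ is inverse gamma yields a minimax estimator.

**1. Introduction.** Suppose that $X\sim N_p(\theta,\sigma^2I)$ and $s\sim\sigma^2\chi_m^2$ are independent, where $p\ge3$, $m\ge1$, and both parameters are unknown. We wish to estimate $\theta$ under the loss

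$$\|\delta-\theta\|^2/\sigma^2. \tag{1.1}$$

An estimator is minimax when its risk nowhere exceeds $p$. Throughout,

$$F=\|X\|^2/s,\qquad c=2(p-2)/(m+2).$$

Strawderman [12], extending a theorem of Baranchik [1], found proper Bayes minimax estimators of the form

$$\delta(X,s)=(1-r(F,s)/F)X \tag{1.2}$$

whenever $m(p-4)>2p$. Zinodiny, Strawderman and Parsian [13] enlarged his class of priors. Maruyama and Strawderman [7], [8] obtained admissible minimax estimators from improper priors, first under the same inequality and then for all $p\ge3$, $m\ge2$. These papers give sufficient conditions for minimaxity. For known variance there are also lower bounds. Strawderman [11] excluded spherically symmetric proper Bayes minimax estimators for $p\le4$ (see also Brown [2]), and Fourdrinier, Strawderman and Wells [4] showed that a proper prior cannot have a superharmonic marginal.

The priors of [12] have an unusual feature: $1/\sigma$ has a Pareto law, and the minimaxity proof requires its tail to be heavy. We ask how far this can be relaxed. Precisely, for which $\alpha,\beta\ge0$ can a minimax estimator be Bayes for a probability measure $\pi$ with

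$$\int(1+\|\theta\|)^\alpha\sigma^{-\beta}\,d\pi<\infty\,? \tag{1.3}$$

We give the exact answer for two classes of estimators. The first consists of the *spherically symmetric* estimators, that is, all those of the form (1.2) with $r$ measurable. No monotonicity, boundedness or scale equivariance is assumed. The second consists of the estimators $X+\gamma(X,s)$, of any form, that satisfy *Stein's inequality*

$$D=2\operatorname{div}_x\gamma+(m-2)\|\gamma\|^2/s+2\,\partial\|\gamma\|^2/\partial s\le0\quad\text{for all }x\text{ and all }s>0. \tag{1.4}$$

Here $p+D$ is the unbiased estimate of risk ([3], [10]), the usual tool for proving minimaxity. In either class, (1.3) is attainable if and only if

$$p+\alpha<c(m-\beta), \tag{1.5}$$

which is the inequality in the abstract. The whole region is attained by estimators in closed form. For completely arbitrary proper priors we prove a weaker bound, which still excludes every inverse gamma or lognormal law for $\sigma^2$, whatever the conditional law of $\theta$.

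Section 2 bounds the shrinkage of minimax estimators. Section 3 establishes (1.5), Section 4 treats arbitrary priors, and Section 5 lists some consequences.

**2. A bound on minimax shrinkage.** We write $E_{\theta,\sigma}$ for expectation in the model. The letter $C$ denotes positive constants that may change from line to line. Let $E^*$ denote expectation when $X\sim N_p(\mu,wI)$ and $s\sim v\chi^2_m$ are independent.

If $w\ge v$, this law is the mixture of the model over $\theta\sim N_p(\mu,(w-v)I)$ with $\sigma^2=v$. In that mixture $X-\theta$ has conditional mean $(v/w)(X-\mu)$ given the data. Hence every minimax estimator $X+\gamma$ satisfies, for $w\ge v$,

$$E^*\|\gamma\|^2\le4pv,\qquad E^*\|\gamma\|^2/v+2E^*[\gamma'(X-\mu)]/w\le0. \tag{2.1}$$

The first bound is the triangle inequality in $L^2$, and the second is the averaged risk difference.

Such laws arise by tilting. If $L=\exp\{-(\lambda\|X-y\|^2+\tau s)/2\}$ with $0<\lambda\le\tau$, then

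$$E_{\theta,\sigma}[Lf]=E_{\theta,\sigma}[L]\,E^*f,\qquad \frac1w=\frac1{\sigma^2}+\lambda,\quad \frac1v=\frac1{\sigma^2}+\tau,\quad \frac\mu w=\frac\theta{\sigma^2}+\lambda y. \tag{2.2}$$

For $Z\sim N_p(0,I)$ and $i\ge0$, the quantity $E[\|Z\|^i\|\mu+Z\|^{-2}]$ is bounded in $\mu$, because $p\ge3$. Together with $\|\mu\|^2\le2\|X\|^2+2\|X-\mu\|^2$, this gives

$$E^*\|X\|^{-2}\le C/(\|\mu\|^2+w),\qquad E^*[\|X-\mu\|^4\|X\|^{-2}]\le Cw. \tag{2.3}$$

For the rest of this section $\delta$ is a minimax estimator of the form (1.2). We compare it with the James–Stein estimator $\delta_c=(1-c/F)X$, whose risk is identically $p$ [5]. Write

$$\delta=\delta_c+hX,\qquad h=(c-r)/F.$$

Both estimators are minimax, so $E^*[\|X\|^2h^2]\le4pv$ for $w\ge v$.

THEOREM 1. *If the estimator* (1.2) *is minimax, then for all $\theta$ and $\sigma$,*

$$E_{\theta,\sigma}[r(F,s)/F]\le c\,E_{\theta,\sigma}[1/F].$$

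PROOF. Comparing the risks of $\delta$ and $\delta_c$, and mixing as above, we get for $w\ge v$

$$E^*[\|X\|^2h^2]\le2v\,E^*[h\{cs/v-X'(X-\mu)/w\}]. \tag{2.4}$$

By the Cauchy–Schwarz inequality $E^*|h|<\infty$ when $w\ge v$. Comparison of densities extends this to $w<v$. Since the laws form an exponential family, $E^*h$ may be differentiated under the integral sign.

For $t\ge0$ let $u(t)=E^*h$, evaluated at

$$\mu=e^t\theta,\qquad w=e^{2t}\sigma^2,\qquad v=e^{-2ct}\sigma^2.$$

The derivative of the log density along this path is $cm-p-cs/v+X'(X-\mu)/w$. So (2.4) and the Cauchy–Schwarz inequality give

$$u'\le(cm-p)u-\frac{u^2}{2vE^*\|X\|^{-2}}=(cm-p)u-Be^{(2c+2)t}u^2,$$

where $B>0$ does not depend on $t$. Put $z=e^{(2c+2)t}u$. Since $c(m+2)=2(p-2)$,

$$z'\le(p-2)z-Bz^2. \tag{2.5}$$

If $z(0)<0$, then $z$ stays negative and $(1/z)'\ge B$ on $[0,\infty)$, which is impossible. Hence $E_{\theta,\sigma}h=z(0)\ge0$. ∎

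LEMMA 1. *For all $\theta$ and $\sigma$,*

$$|E_{\theta,\sigma}[\|X\|^2h]|\le4p\sigma^2,\qquad E_{\theta,\sigma}h\le C\sigma^2E_{\theta,\sigma}\|X\|^{-2}.$$

PROOF. We begin with the classical bias argument of [9] and [11]. For fixed $\sigma$, the bias of a spherically symmetric minimax estimator is smooth and has the form $b=-\sigma^2\varphi(\rho)\theta/\rho^2$, where $\rho=\|\theta\|$ and $\varphi(0+)=0$. Minimaxity implies $\|b\|^2+2\sigma^2\operatorname{div}b\le0$, that is,

$$2\rho\varphi'\ge\varphi^2-2(p-2)\varphi.$$

Thus $\rho^{p-2}\varphi$ is non-decreasing, and $\varphi\ge0$. Also $\varphi\le2(p-2)$, since otherwise $\varphi$ would become infinite at a finite $\rho$.

Apply this to $\delta$ and $\delta_c$, and put $g=hX$. We obtain $|\theta'Eg|\le2(p-2)\sigma^2$. The Cauchy–Schwarz inequality gives $|E(X-\theta)'g|\le2p\sigma^2$. Adding the two proves the first bound.

Next,

$$\|\theta\|^2h=X'g-2(X-\theta)'g+\|X-\theta\|^2h.$$

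By (2.3) and the Cauchy–Schwarz inequality, $E[\|X-\theta\|^2|h|]\le C\sigma^2$ and $E|h|\le C$. Therefore $Eh\le C\sigma^2/(\|\theta\|^2+p\sigma^2)$, and Jensen's inequality gives the second bound. ∎

The next lemma shows that Theorem 1 survives, with a small error, when $h$ is multiplied by a weight vanishing at the origin.

LEMMA 2. *Fix an integer $k\ge1$. For $0<2\lambda\le\tau$ put $\varepsilon=\lambda/\tau$, $Y=\lambda\|X\|^2$ and $L=e^{-(Y+\tau s)/2}$. Then*

$$-C\varepsilon\,E_{\theta,\sigma}[L(Y+\varepsilon)^{k-1}]\le\sigma^{-2}E_{\theta,\sigma}[LY^k\|X\|^2h]\le C\,E_{\theta,\sigma}[L(Y+\varepsilon)^k],$$

*where $C$ does not depend on $\theta,\sigma,\lambda,\tau$.*

PROOF. Use (2.2) with $y=0$, and let $A=1/(\tau-\lambda)$, so that $1/A+1/w=1/v$. Define

$$P_i(x)=E\|x+A^{1/2}Z\|^{2i}.$$

This is a homogeneous polynomial of degree $i$ in $(\|x\|^2,A)$, with leading term $\|x\|^{2i}$. It is also a positive mixture of normal densities in $x$ with variance $A$. Its product with the $N_p(\mu,wI)$ density is therefore a positive mixture of normal densities with variance $v$. Theorem 1 and Lemma 1 now give

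$$E^*[P_ih]\ge0,\qquad |E^*[P_i\|X\|^2h]|\le4pvE^*P_i,\qquad E^*h\le CvE^*\|X\|^{-2}. \tag{2.6}$$

All these integrals converge absolutely, by the Cauchy–Schwarz inequality.

There are constants $a>0$, $a_i$, $b_i$, depending only on $p$ and $k$, such that

$$\|x\|^{2k+2}=\|x\|^2P_k+\sum_{i<k}b_iA^{k-i}\|x\|^2P_i, \tag{2.7}$$

$$\|x\|^{2k+2}=P_{k+1}-aA^{k+1}+\sum_{i<k}a_iA^{k-i}\|x\|^2P_i. \tag{2.8}$$

Let $J=E^*[\|X\|^{2k+2}h]$ and $R=A\,E^*(\|X\|^2+A)^{k-1}$, and note that $R\ge A^k$. By (2.6), each of the two sums contributes at most $CvR$ to $|J|$. In particular, (2.7) gives $|J|\le CvE^*(\|X\|^2+A)^k$.

If $\|\mu\|^2+w<A$, then $E^*P_k\le CA^k$, and (2.7) gives $J\ge-CvR$. If $\|\mu\|^2+w\ge A$, then $E^*h\le Cv/A$ by (2.3), and (2.8) gives $J\ge-CvR$.

Multiply these bounds by $\lambda^k\sigma^{-2}E_{\theta,\sigma}L$, and use $v\le\sigma^2$ and $\lambda A\le2\varepsilon$. ∎

**3. The main result.** For a proper prior $\pi$ let

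$$M(x,s)=\int\sigma^{-p-m}\exp\{-(\|x-\theta\|^2+s)/2\sigma^2\}\,d\pi.$$

The marginal density of $(X,s)$ is proportional to $s^{m/2-1}M$. The function $M$ is smooth for $s>0$ and is at most $Cs^{-(p+m)/2}$. It is strictly decreasing and log-convex in $s$. The Bayes estimator is, up to a null set, $X+\gamma$ with

$$\gamma=\nabla_xM/(-2M_s). \tag{3.1}$$

We always take this version.

LEMMA 3. *If $\alpha,\beta\ge0$ satisfy* (1.5), *there is a proper prior satisfying* (1.3) *whose Bayes estimator is spherically symmetric, satisfies* (1.4), *and is minimax.*

PROOF. Choose $d$ with $(p+\alpha)/c<2d<m-\beta$. Let $\xi,\zeta>0$ have joint density proportional to

$$\xi^{cd-p/2-1}e^{-\xi}\zeta^{d-1}(1+\xi+\zeta)^{-m/2}.$$

Given $(\xi,\zeta)$, put $\sigma^2=1/\{2(1+\xi+\zeta)\}$ and let $\theta\sim N_p(0,\{(2\xi)^{-1}-\sigma^2\}I)$. The conditional mean of $(1+\|\theta\|)^\alpha$ is at most $C(1+\xi^{-\alpha/2})$. So the choice of $d$ makes the prior proper and gives (1.3).

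Integrating over $\theta$, and then over $\xi$ and $\zeta$, we find $M\propto s^{-d}e^{-s}(1+s+\|x\|^2)^{-cd}$. By (3.1),

$$\delta=\left(1-\frac{cd\,s}{(d+s)(1+s+\|X\|^2)+cd\,s}\right)X. \tag{3.2}$$

Regard its shrinkage function $r$ as a function of $q=\|x\|^2$ and $s$. Then $0\le r\le c$, $r_q\ge0$ and $r_s\le0$. Hence

$$D=(m+2)sr(r-c)/q-4sr_q+4s^2rr_s/q\le0.$$

The risk is $p+ED$. The integrations by parts are valid because $\gamma$ and its derivatives are bounded by polynomials and $\gamma=O(s)$ at $s=0$. Thus $\delta$ is minimax. ∎

The estimator (3.2) resembles the simple generalized Bayes estimators of [6], which are scale equivariant and come from improper priors.

For the converse, let $\delta$ be minimax and Bayes for a proper prior $\pi$. Fix an integer $k\ge\max(m,\alpha/2)$ and put

$$K_{\lambda,\tau}(x,s)=(\lambda\|x\|^2)^k\exp\{-(\lambda\|x\|^2+\tau s)/2\}.$$

For a constant $\tau_0\ge2$ and for $t\ge0$, define

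$$G(t)=\int E_{\theta,\sigma}K_{\lambda,\tau}\,d\pi,\qquad\lambda=e^{-2t},\quad\tau=\tau_0e^{2ct}.$$

Roughly, $G(t)$ is the marginal probability that $\|X\|$ is of order $e^t$ while $s$ is at most of order $e^{-2ct}$. In each of our two classes we shall prove that

$$\liminf_{t\to\infty}e^{(cm-p)t}G(t)>0. \tag{3.3}$$

LEMMA 4. *If $\delta$ is spherically symmetric, then* (3.3) *holds for $\tau_0$ sufficiently large.*

PROOF. Write $K=K_{\lambda,\tau}$ and $Q_\tau(\theta,\sigma)=\sigma^{-2}E_{\theta,\sigma}[KX'(\delta-\theta)]$. We have

$$X'(\delta-\theta)=\|X\|^2h+X'(X-\theta)-cs.$$

Integration by parts in the last two terms gives

$$Q_\tau=\sigma^{-2}E_{\theta,\sigma}[K\|X\|^2h]+E_{\theta,\sigma}[(p-cm+2k-\lambda\|X\|^2+c\tau s)K]. \tag{3.4}$$

We claim that $\int Q_\tau\,d\pi=0$. Fix $\lambda$ and $\tau'>\tau$, and let $V=(K_{\lambda,\tau}-K_{\lambda,\tau'})X$. Since $\|V\|^2\le Cs$, the Bayes risk of $\delta+aV$ is a finite quadratic in $a$. It is least at $a=0$, so $\int(Q_\tau-Q_{\tau'})\,d\pi=0$. By (3.4) and Lemma 2, $Q_{\tau'}$ is bounded uniformly in $(\theta,\sigma,\tau')$ and tends pointwise to zero as $\tau'\to\infty$. This proves the claim.

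Along the path defining $G$,

$$\partial K/\partial t=-(2k-\lambda\|x\|^2+c\tau s)K,$$

which is bounded. Integrating (3.4) against $\pi$ therefore gives

$$G'=(p-cm)G+\int\sigma^{-2}E_{\theta,\sigma}[K\|X\|^2h]\,d\pi.$$

Now apply Lemma 2, with $\varepsilon=\tau_0^{-1}e^{-2(1+c)t}$. Separating the cases $Y\ge\varepsilon^{1/2}$ and $Y<\varepsilon^{1/2}$, we have

$$\varepsilon(Y+\varepsilon)^{k-1}\le2^{k-1}\{\varepsilon^{1/2}Y^k+\varepsilon^{(k+1)/2}\}.$$

Hence, with $C_1$ independent of $t$ and $\tau_0$,

$$G'\ge(p-cm-C_1\varepsilon^{1/2})G-C_1\varepsilon^{(k+1)/2}.$$

Let $\Lambda(t)=C_1\int_0^t\varepsilon^{1/2}$, which is at most $C_1$. Since $k\ge m$,

$$\frac{d}{dt}\{e^{(cm-p)t+\Lambda}G\}\ge-C\tau_0^{-(k+1)/2}e^{-t}.$$

It follows that $e^{(cm-p)t+\Lambda}G(t)\ge G(0)-C\tau_0^{-(k+1)/2}$ for all $t$. On the other hand,

$$G(0)\ge\tau_0^{-m/2}\int(1+\sigma^2)^{-m/2}E_{\theta,\sigma}[\|X\|^{2k}e^{-\|X\|^2/2}]\,d\pi,$$

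and the integral is positive. Since $k+1>m$, the lower bound is positive for large $\tau_0$. ∎

LEMMA 5. *If $\delta$ satisfies* (1.4), *then* (3.3) *holds.*

PROOF. For $\ell>0$ let $u=u_\ell(x)$ be the solution of $M(x,u)=\ell$, or zero if there is none. This function is continuous and bounded. Where it is positive it is smooth, and (3.1) gives $\nabla u=2\gamma(x,u)$. With $j=(m+2)/4$, a second differentiation gives

$$\Delta(u^j)=ju^{j-1}D(x,u)\le0\quad\text{on }\{u>0\}. \tag{3.5}$$

We must show that the set $\{u=0\}$ contributes nothing. Let $\chi$ be smooth and non-decreasing, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Put $f_\epsilon(u)=\int_0^uja^{j-1}\chi(a/\epsilon)\,da$. Then $f_\epsilon(u_\ell)$ is smooth on all of $\mathbb R^p$, and by (3.5)

$$\Delta f_\epsilon(u_\ell)\le C\epsilon^{j-2}\|\gamma(x,u_\ell)\|^2\,1\{\epsilon\le u_\ell\le2\epsilon\}.$$

Fix $\ell_0$ with $0<2\ell_0<M(0,1)$. Integrate over $\ell\in(\ell_0,2\ell_0)$ and substitute $\ell=M(x,s)$. For small $\epsilon$, log-convexity bounds the Jacobian on the resulting range by

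$$|M_s|\le\frac{2M}{s}\log\frac{M(x,s/2)}{M(x,s)}\le C\epsilon^{-1}\log(1/\epsilon).$$

Consequently

$$\int_{\ell_0}^{2\ell_0}\Delta f_\epsilon(u_\ell)\,d\ell\le C\epsilon^{j-3}\log(1/\epsilon)\int_\epsilon^{2\epsilon}\|\gamma(x,s)\|^2\,ds. \tag{3.6}$$

Taking $(\mu,w,v)=(0,1,\epsilon)$ in (2.1) and using the Cauchy–Schwarz inequality gives $E^*\|\gamma\|^2\le4p\epsilon^2$. The integral of the right side of (3.6) over any ball is therefore $O(\epsilon^j\log(1/\epsilon))$.

Letting $\epsilon\to0$, we see that the continuous function $W=\int_{\ell_0}^{2\ell_0}u_\ell^j\,d\ell$ has non-positive distributional Laplacian on $\mathbb R^p$. It is non-negative, and $W(0)>0$. By the minimum principle, $W(x)\ge C(1+\|x\|)^{2-p}$.

Since $W\le\ell_0u_{\ell_0}^j$ and $(p-2)/j=2c$, it follows that $M(x,s)\ge\ell_0$ whenever $s\le C(1+\|x\|)^{-2c}$. On the part of this set where $e^t\le\|x\|\le2e^t$, the kernel defining $G(t)$ is bounded below by a positive constant. Hence $G(t)\ge Ce^{pt}e^{-cmt}$. ∎

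Suppose now that (1.3) holds but (1.5) fails. Put $\beta'=\min(\beta,m)$, so that $\alpha+c\beta'\ge cm-p$. Since $E_{\theta,\sigma}e^{-\tau s/2}=(1+\tau\sigma^2)^{-m/2}$,

$$e^{(cm-p)t}E_{\theta,\sigma}K_{\lambda,\tau}\le Ce^{-pt}\sigma^{-m}.$$

The left side thus tends pointwise to zero, and it is bounded on $\{\sigma>1\}$. On $\{\sigma\le1\}$ we use $y^ke^{-y/2}\le Cy^{\alpha/2}$ and $(1+\tau\sigma^2)^{-m/2}\le(\tau\sigma^2)^{-\beta'/2}$. These bound it by

$$Ce^{(cm-p-\alpha-c\beta')t}(1+\|\theta\|)^\alpha\sigma^{-\beta'}\le C(1+\|\theta\|)^\alpha\sigma^{-\beta}.$$

By dominated convergence $e^{(cm-p)t}G(t)\to0$, contrary to (3.3). With Lemma 3, this proves our main result.

THEOREM 2. *Let $p\ge3$, $m\ge1$ and $\alpha,\beta\ge0$. Under the loss* (1.1) *the following are equivalent.*

(a) *Some spherically symmetric minimax estimator is Bayes for a proper prior satisfying* (1.3).

(b) *Some minimax estimator satisfying* (1.4) *is Bayes for a proper prior satisfying* (1.3).

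(c) $(m+2)\alpha+2(p-2)\beta<m(p-4)-2p$.

**4. Arbitrary priors.** We now drop both symmetry and (1.4). The idea is to average the risk inequality against a tilted copy of the prior itself.

THEOREM 3. *Let $p\ge3$, $m\ge1$, and let $\pi$ be any proper prior whose Bayes estimator under* (1.1) *is minimax. Then*

$$\int\sigma^{-\max\{2,\,(m+2)/2\}}\,d\pi=\infty.$$

PROOF. Put $\eta=\sigma^{-2}$ and $\nu=\max(m-2,0)/4$. Suppose, to the contrary, that $\int\eta^{1+\nu}d\pi<\infty$. Let $\psi=e^{-\|x-y\|^2/2}$ and $\kappa(s)=s^{-\nu}e^{-s/2}$, and define

$$U(y)=\iint\psi\,\kappa\,M\,s^{m/2-1}\,dx\,ds.$$

Since $E_{\theta,\sigma}\kappa(s)\le C\eta^\nu$, the function $U$ is the Gaussian convolution of a finite measure. It is therefore smooth, positive and integrable. We shall show that $\Delta U\le0$. This forces $U(y)\ge C(1+\|y\|)^{2-p}$, contradicting integrability.

For $a\ge0$ write $s^{-a}e^{-s/2}=\int e^{-\tau s/2}\rho_a(d\tau)$, where $\rho_a$ is a positive measure on $[1,\infty)$. Taking expectations with $s\sim\sigma^2\chi^2_{2b}$ shows that

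$$\int(1+\tau\sigma^2)^{-b}\rho_a(d\tau)\le C\eta^a\qquad(a<b). \tag{4.1}$$

Let $L=\psi e^{-\tau s/2}$ with $\tau\ge1$. By (2.1) and (2.2),

$$(\eta+\tau)E_{\theta,\sigma}[L\|\gamma\|^2]\le4p(1+\tau\sigma^2)^{-m/2}, \tag{4.2}$$

$$E_{\theta,\sigma}\big[L\{(\eta+\tau)\|\gamma\|^2+2\eta\gamma'(X-\theta)+2\gamma'(X-y)\}\big]\le0. \tag{4.3}$$

We integrate (4.3) against $\eta\,d\pi\,\rho_\nu(d\tau)$. By (4.2) and the Cauchy–Schwarz inequality, each term of (4.3) has absolute expectation at most $C(1+\sigma)(1+\tau\sigma^2)^{-m/2}$. So (4.1) and the assumed moment justify Fubini's theorem.

Put $H=-2M_s$ and $T=H\|\gamma\|^2$, so that $\nabla M=H\gamma$. Inserting the factors $\eta$, $\eta^2$ and $\eta^2(x-\theta)$ in the integral defining $M$ produces $H$, $-2H_s$ and $2(H\gamma)_s$ respectively. Moreover,

$$-2H_s\|\gamma\|^2+4\gamma'(H\gamma)_s=2T_s.$$

The integrated inequality therefore reads

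$$\iint\psi\,s^{m/2-1}\{\kappa T_s-\kappa_sT+\kappa(x-y)'\nabla M\}\,dx\,ds\le0. \tag{4.4}$$

After integration by parts in $x$, the last term equals $\Delta U(y)$.

To integrate the first term by parts in $s$, let $\Phi=s^{m/2-1}\kappa T$. By (4.2),

$$\eta E_{\theta,\sigma}[L\|\gamma\|^2]\le4p(1+\tau\sigma^2)^{-m/2-1}.$$

Applying (4.1) with $a=\nu$ and $a=\nu+1$ gives $\iint\psi\Phi\,(1+1/s)\,dx\,ds<\infty$. Hence, for almost every $x$, both $\Phi_s$ and $\Phi/s$ are integrable in $s$, and $\Phi$ tends to zero at both endpoints. Now (4.4) becomes

$$\Delta U(y)\le\iint\psi\,\Phi\left\{\frac{m/2-1-2\nu}{s}-1\right\}dx\,ds.$$

The right side is non-positive by the choice of $\nu$. ∎

**5. Remarks.** Theorem 3 excludes every proper prior under which $\sigma^2$ is inverse gamma, is lognormal, or is bounded away from zero. No choice of the conditional prior for $\theta$ can restore minimaxity.

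Within the two classes of Theorem 2, the prior can have $E\sigma^{-\beta}<\infty$ exactly when

$$\beta<\frac{m(p-4)-2p}{2(p-2)}=\frac{m-2}{2}-\frac{m+2}{p-2}. \tag{5.1}$$

For example, if $\sigma$ has a bounded prior density, such as the half-Cauchy, then $m(p-4)\ge4(p-1)$ is necessary. Condition (3.5) of [12] reaches the moments with $p+\alpha<c(m-\beta-\alpha)$. It is thus best possible when $\alpha=0$, while (3.2) does better when $\alpha>0$.

The case $\alpha=\beta=0$ shows that the sample sizes in [12] cannot be lowered within either class. With $m=p(n-1)$, one needs $n\ge4$ for $p=5$ and $n\ge3$ for $p=6$, and no $n$ suffices for $p=3$ or $4$.

Theorem 1 shows that the bound $r\le c$ in [1] and [12] is necessary as well as sufficient. Let $r\ge0$ be non-decreasing in $F$ and non-increasing in $s$. Fix $\theta\ne0$, divide the inequality of Theorem 1 by $\sigma^2$, and let $\sigma\to0$. Fatou's lemma gives $\sup r\le c$.

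For estimators that are neither spherically symmetric nor subject to (1.4), we have not determined the exact boundary, and we do not claim that (1.5) is necessary. When $m(p-4)>2p$, the supremum of the attainable $\beta$ over all proper priors lies between the right side of (5.1) and $(m+2)/2$. The ratio of these bounds tends to one as $p$ and $m$ both tend to infinity.

REFERENCES

[1] BARANCHIK, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.

[2] BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[3] EFRON, B. and MORRIS, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **4** 11–21.

[4] FOURDRINIER, D., STRAWDERMAN, W. E. and WELLS, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26** 660–671.

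[5] JAMES, W. and STEIN, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1** 361–379.

[6] MARUYAMA, Y. and STRAWDERMAN, W. E. (2005). A new class of generalized Bayes minimax ridge regression estimators. *Ann. Statist.* **33** 1753–1770.

[7] MARUYAMA, Y. and STRAWDERMAN, W. E. (2021). Admissible estimators of a multivariate normal mean vector when the scale is unknown. *Biometrika* **108**. arXiv:2003.08571.

[8] MARUYAMA, Y. and STRAWDERMAN, W. E. (2023). On admissible estimation of a mean vector when the scale is unknown. *Bernoulli* **29**. arXiv:2102.12079.

[9] STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 197–206.

[10] STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.

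[11] STRAWDERMAN, W. E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. *Proc. Sixth Berkeley Symp. Math. Statist. Prob.* **1** 51–55.

[12] STRAWDERMAN, W. E. (1973). Proper Bayes minimax estimators of the multivariate normal mean vector for the case of common unknown variances. *Ann. Statist.* **1** 1189–1194.

[13] ZINODINY, S., STRAWDERMAN, W. E. and PARSIAN, A. (2011). Bayes minimax estimation of the multivariate normal mean vector for the case of common unknown variance. *J. Multivariate Anal.* **102** 1256–1262.
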